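# From Counting to Generalization: A Short Proof of the Stability Bound for Stationary-Point Learning Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithmic stability controls the generalization gap of a learning algorithm through its sensitivity to one training example. Lei, Wang and Yuan recently obtained an on-average stability bound for all symmetric algorithms and differentiable losses, in which a ratio evaluated at the output replaces the Polyak–Łojasiewicz parameter. In this paper, we give a simpler, self-contained proof of their theorem with the same constants. The proof consists of a count of seen and unseen examples and one pointwise estimate. It removes all the identities for weighted gradients that the original proof uses to exchange examples and relabel indices. It also needs no information about how different runs of a randomized algorithm are coupled.**

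***Index Terms*—Learning theory, algorithmic stability, generalization gap, Polyak–Łojasiewicz condition**

## I. Introduction

A learning algorithm selects a model from a training sample, but the model is judged on examples it has not seen. The difference between its testing and training errors is the generalization gap. Algorithmic stability controls this gap by measuring how the loss of the output changes when one training example is replaced [1, 2]. For nonconvex problems, such control is often derived from the Polyak–Łojasiewicz (PL) condition [3, 4], which constrains the objective at every point.

Lei, Wang and Yuan [5] dispensed with this condition. Their main theorem [5, Theorem IV.3] uses a PL-type ratio at a single point, the output $A(S)$ of an algorithm $A$ on a sample $S$. Their proof, however, estimates gradients at the outputs $A(S_1),\ldots,A(S_n)$ on $n$ neighboring samples. Each term must then be carried back to $A(S)$, together with its random weight, by exchanging examples, summing and relabeling indices. A quoted lemma finally converts stability into generalization.

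In this paper, we show that these steps can be avoided. Our contributions are as follows.

- We prove the theorem by one count and one pointwise estimate. The count treats stability and generalization together. The estimate is made directly at $A(S)$, so its right-hand side is already the integrand of the stated bound. No outside result is invoked.
- We show by an example that the relabeling identities can fail in situations that our proof covers. They are therefore absent from the argument, even implicitly.
- We show that the minimum in the smooth case of the theorem must be unconstrained, as the original proof tacitly assumes. We also record two variants of the bound that follow from the same proof.

Section II discusses earlier work and Section III fixes the notation. Section IV states the theorem and compares the two proofs. Section V gives the variants, Section VI contains the proofs, and Section VII concludes.

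## II. Related Work

### A. Stability and Generalization

The equality between on-average stability and the expected generalization gap is classical [1, Lemma 7], [2], and the first half of our count is its usual proof. Comparing a change in one loss with $n$ times a change in the empirical risk is also a standard device for empirical risk minimization (ERM), used for instance in [1, 6]. An exact version for general algorithms appears in [5, Eq. (VII.2)]. The second half of our count gives that identity with the two samples interchanged.

### B. Stability Analysis under PL-type Conditions

The work [3] derived stability from the PL condition for Lipschitz losses, and [4] replaced Lipschitz continuity by smoothness. Further bounds for smooth PL objectives appear in [7, 8]. These results assume a PL inequality and do not contain the theorem considered here.

The closest work is [5], which has the only earlier proof of the theorem that we know. The theorem, the ratio $\beta_{S,\mathbf w}$ and the three-term splitting of the gradient are all due to [5]. The smooth case uses the standard self-bounding property of smooth functions (see, e.g., [9]), whose proof we include. Our contribution is the shorter route from these ingredients to the theorem.

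## III. Background

Let $\rho$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, let $\mathcal W\subset\mathbb R^d$ be closed and convex, and let the loss $f(\mathbf w;\mathbf z)$ be differentiable in $\mathbf w$. Draw $S=(\mathbf z_1,\ldots,\mathbf z_n)$ and $S'=(\mathbf z_1',\ldots,\mathbf z_n')$ independently from $\rho^n$. Let $S_i$ be $S$ with $\mathbf z_i$ replaced by $\mathbf z_i'$. The empirical and population risks are

$$F_S(\mathbf w)=\frac1n\sum_{i=1}^n f(\mathbf w;\mathbf z_i),\qquad F(\mathbf w)=\mathbb E_{\mathbf z\sim\rho}[f(\mathbf w;\mathbf z)].$$

An algorithm $A$ maps a sample to a point of $\mathcal W$, possibly using randomness independent of the data. It is *symmetric* if reordering its input leaves the law of its output unchanged. Runs on different samples may use shared or independent randomness. As in [5, Theorem IV.3], $\mathbb E$ averages over both the data and the algorithm. The training and testing losses of $A(S)$ are taken to be integrable, so that the expected generalization gap is defined.

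**Definition III.1** (On-average stability)**.** The algorithm $A$ is on-average $\epsilon_A$-stable if

$$\frac1n\sum_{i=1}^n\mathbb E\big[f(A(S_i);\mathbf z_i)-f(A(S);\mathbf z_i)\big]\le\epsilon_A.$$

A function is *$L$-smooth* if its gradient is $L$-Lipschitz in the Euclidean norm $\|\cdot\|_2$.

## IV. Main Results

### A. Algorithm-dependent Generalization Bounds

Following [5], define

$$\beta_{S,\mathbf w}:=\frac{\|\nabla F_S(\mathbf w)\|_2^2}{2\max\{F_S(\mathbf w)-F_S(A(S)),0\}},\tag{IV.1}$$

with value $+\infty$ when the denominator vanishes. As in [5], this ratio is taken to lie in $(0,+\infty]$. One may also allow the value $0$ by reading every fraction with that denominator as $+\infty$, which makes the corresponding bounds trivial.

**Theorem IV.1** ([5, Theorem IV.3])**.** *Every symmetric algorithm $A$ is on-average $\epsilon_A$-stable with*

$$\epsilon_A=\mathbb E\Big[\frac{2\|\nabla f(A(S);\mathbf z_1)\|_2^2+2\|\nabla f(A(S);\mathbf z_1')\|_2^2}{n\beta_{S_1,A(S)}}\Big]+\mathbb E\Big[\frac{n\|\nabla F_S(A(S))\|_2^2}{\beta_{S_1,A(S)}}\Big].\tag{IV.2}$$

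*If $F_S$ is $L_S$-smooth on $\mathbb R^d$ with minimum value $\hat F_S$, one may also take*

$$\epsilon_A=\mathbb E\Big[\frac{2\|\nabla f(A(S);\mathbf z_1)\|_2^2+2\|\nabla f(A(S);\mathbf z_1')\|_2^2}{n\beta_{S_1,A(S)}}\Big]+\mathbb E\Big[\frac{2L_Sn\big(F_S(A(S))-\hat F_S\big)}{\beta_{S_1,A(S)}}\Big].\tag{IV.3}$$

*In both cases, $\mathbb E[F(A(S))-F_S(A(S))]\le\epsilon_A$.*

**Remark IV.2** (Comparison with the original proof). Our proof scores both $A(S)$ and $A(S_1)$ on $S_1$. The first model has seen all but one of these examples, and the second has seen them all. Their expected total losses therefore differ by exactly one generalization gap. The ratio $\beta_{S_1,A(S)}$ bounds this same difference of losses by a gradient at $A(S)$. Table I lists what becomes of each step in [5].

TABLE I: Steps of the two proofs.

| Step in [5] | In this paper |
|---|---|
| Decomposition of one loss and two exchange identities for losses | One count |
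| Quoted lemma from stability to generalization | The same count |
| Definition of the ratio and splitting of the gradient, at each $A(S_i)$ | Used once, at $A(S)$ |
| Three exchange identities for weighted gradients | Not needed |
| Summation of the $n$ gradient estimates | Not needed |
| Relabeling of the three weighted terms from index $i$ to index $1$ | Not needed |
| Quoted self-bounding lemma | Proved in one display |

**Remark IV.3** (The removed identities are not used implicitly). The weight $1/\beta_{S_i,A(S)}$ depends on two runs of $A$, so identities involving it concern their joint law. Our proof uses only the law of each run separately.

To see the difference, let $n\ge2$, $\mathcal W=[-1,1]$ and $f(w;\mathbf z)=w$, with labels uniform on $\{\pm1\}$. Put $A(S)=\xi y_1$, where $\xi$ is a uniform random sign shared by all runs. The output is uniform on $\{\pm1\}$ for every $S$, so $A$ is symmetric. Here $1/\beta_{S_2,A(S)}=0$, whereas $1/\beta_{S_1,A(S)}$ equals $4$ with probability $1/4$ and is otherwise $0$. Hence

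$$\mathbb E\big[\|\nabla f(A(S);\mathbf z_i)\|_2^2/\beta_{S_i,A(S)}\big]$$

equals $1$ for $i=1$ and $0$ for $i=2$. The relabeling step of [5] is valid for deterministic algorithms and for independent runs, but it fails here. Our proof applies unchanged.

### B. The Minimum in the Smooth Case

Eq. (IV.2) holds for every $\mathcal W$. In Eq. (IV.3), the minimum is over $\mathbb R^d$, as it is in [5, Lemma VII.1], from which that bound was derived. Elsewhere in [5], $\hat F_S$ denotes the minimum over $\mathcal W$. The two readings agree when $\mathcal W=\mathbb R^d$, which is the setting of the applications there. For general $\mathcal W$, the constrained reading is false.

**Proposition IV.4.** *For every $n\ge5$, Eq. (IV.3) with $\hat F_S$ replaced by $\min_{\mathcal W}F_S$ fails to bound the stability and the generalization gap of ERM for a linear loss on the unit disc.*

## V. Applications

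### A. A Bound from a Single Run

The proof uses the value $F_{S_1}(A(S_1))$ only as a reference level with a known mean. Other levels can therefore take its place.

**Corollary V.1.** *Let $T$ be an integrable random variable with $\mathbb E[T]\le\mathbb E[F_S(A(S))]$. Theorem IV.1 remains true if $F_{S_1}(A(S_1))$ is replaced by $T$ in the definition of $\beta_{S_1,A(S)}$.*

**Remark V.2.** The choice $T=F_S(A(S))$ needs no retraining and was proposed as an approximation in [5, Remark IV.6]. Corollary V.1 shows that it gives a valid upper bound. This bound can be loose: it is at least $\mathbb E[\max\{f(A(S);\mathbf z_1')-f(A(S);\mathbf z_1),0\}]$, which need not decay with $n$.

### B. Stationary Points

At stationary points, the proof gives a bound that is at most half of Eq. (IV.2). Its analogue for ERM under the global PL condition is in [5, Remark VII.2].

**Corollary V.3.** *If $A$ is symmetric and $\nabla F_S(A(S))=0$ almost surely, then*

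$$\mathbb E[F(A(S))-F_S(A(S))]\le\mathbb E\Big[\frac{\|\nabla f(A(S);\mathbf z_1')-\nabla f(A(S);\mathbf z_1)\|_2^2}{2n\beta_{S_1,A(S)}}\Big].$$

*Equality holds if, in addition, $A$ is an ERM and $\beta_{S_1,A(S)}>0$ almost surely.*

## VI. Proofs

Throughout this section, write

$$\mathbf w=A(S),\qquad \beta=\beta_{S_1,\mathbf w},\qquad \Delta=F_{S_1}(\mathbf w)-F_{S_1}(A(S_1)).$$

### A. Proof of the Main Theorem

*Proof of Theorem IV.1.* Let $r_{\rm in}=\mathbb E[F_S(\mathbf w)]$ and $r_{\rm out}=\mathbb E[F(\mathbf w)]$. Each of $S,S_1,\ldots,S_n$ has law $\rho^n$. A model trained on any of them thus has expected loss $r_{\rm in}$ on each draw it has seen, by symmetry, and $r_{\rm out}$ on each draw it has not seen, by independence.

The draw $\mathbf z_i$ is seen by $\mathbf w$ but not by $A(S_i)$. Of the $n$ draws in $S_1$, the model $\mathbf w$ has seen $n-1$ and $A(S_1)$ has seen all. Therefore

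$$\begin{aligned}
\mathbb E\big[f(A(S_i);\mathbf z_i)-f(\mathbf w;\mathbf z_i)\big]&=r_{\rm out}-r_{\rm in},\\
\mathbb E[n\Delta]=(n-1)r_{\rm in}+r_{\rm out}-nr_{\rm in}&=r_{\rm out}-r_{\rm in}.
\end{aligned}\tag{VI.1}$$

So the average in Definition III.1 and the expected generalization gap both equal $\mathbb E[n\Delta]$.

By Eq. (IV.1) and the inequality $\|a+b+c\|_2^2\le2\|a\|_2^2+4\|b\|_2^2+4\|c\|_2^2$,

$$\begin{aligned}
n\Delta\le\frac{n\|\nabla F_{S_1}(\mathbf w)\|_2^2}{2\beta}
&=\frac n{2\beta}\Big\|\nabla F_S(\mathbf w)+\frac{\nabla f(\mathbf w;\mathbf z_1')}n-\frac{\nabla f(\mathbf w;\mathbf z_1)}n\Big\|_2^2\\
&\le\frac{n\|\nabla F_S(\mathbf w)\|_2^2}{\beta}+\frac{2\|\nabla f(\mathbf w;\mathbf z_1')\|_2^2+2\|\nabla f(\mathbf w;\mathbf z_1)\|_2^2}{n\beta}.
\end{aligned}\tag{VI.2}$$

This includes the case $\beta=+\infty$, in which $\Delta\le0$. Taking expectations proves both conclusions for Eq. (IV.2).

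In the smooth case, put $\mathbf g=\nabla F_S(\mathbf w)$. For any $L>L_S$, the bound $\hat F_S\le F_S(\mathbf w-\mathbf g/L)$ gives

$$F_S(\mathbf w)-\hat F_S\ge\int_0^{1/L}\langle\nabla F_S(\mathbf w-t\mathbf g),\mathbf g\rangle\,dt\ge\int_0^{1/L}(1-Lt)\|\mathbf g\|_2^2\,dt=\frac{\|\mathbf g\|_2^2}{2L}.$$

Letting $L\downarrow L_S$ yields $\|\mathbf g\|_2^2\le2L_S(F_S(\mathbf w)-\hat F_S)$. Hence the quantity in Eq. (IV.3) is at least that in Eq. (IV.2). □

### B. Proofs of the Remaining Results

*Proof of Proposition IV.4.* Let $\mathcal W$ be the closed unit disc in $\mathbb R^2$, let $\mathbf x$ be uniform on the basis vectors $\{\mathbf e_1,\mathbf e_2\}$, and let $f(\mathbf u;\mathbf z)=1-\langle\mathbf u,\mathbf x\rangle$. Then $F_S$ is $L_S$-smooth for every $L_S\ge0$. The sample mean $\bar{\mathbf x}_S$ lies on the segment $[\mathbf e_1,\mathbf e_2]$, and the unique minimizer of $F_S$ on $\mathcal W$ is $A(S)=\bar{\mathbf x}_S/\|\bar{\mathbf x}_S\|_2$. This algorithm is symmetric.

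Distinct points of the segment have distinct directions. Thus $\Delta\ge0$, with strict inequality when $\mathbf x_1\ne\mathbf x_1'$, and so $\mathbb E[\Delta]>0$. Moreover, $\|\nabla f\|_2=1$ and $\|\nabla F_{S_1}\|_2^2\ge1/2$, which gives $1/\beta\le4\Delta$.

With the constrained minimum, the second term of Eq. (IV.3) vanishes and the first is at most $16\,\mathbb E[\Delta]/n$. By Eq. (VI.1), the stability and the gap equal $n\mathbb E[\Delta]$, which is strictly larger for $n\ge5$. □

*Proof of Corollary V.1.* Replace $\Delta$ by $F_{S_1}(\mathbf w)-T$. This does not decrease its mean, and Eq. (VI.2) holds with the modified ratio. The smooth case follows as before. □

*Proof of Corollary V.3.* Set $\nabla F_S(\mathbf w)=0$ in the first line of Eq. (VI.2), take expectations and use Eq. (VI.1). For an ERM we have $\Delta\ge0$, so that line is an equality whenever $\beta>0$. □

## VII. Conclusion

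We have given a short proof of the stability and generalization theorem of Lei, Wang and Yuan. Counting seen and unseen examples identifies both quantities with the mean of one random variable, and a pointwise estimate bounds that variable by the integrand in the theorem. The argument does not estimate $\beta_{S_1,A(S)}$ itself. Finding lower bounds on this ratio for models without a PL inequality remains the main difficulty in applying the theorem.
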